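# The worst-case cost of selecting many elastic net penalties via split-sample validation is quadratic in their number

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose each of $J$ groups of covariates has its own elastic net penalty, and the penalty parameters are chosen from $[n^{-t},1]^J$ on a validation set of size $n$. Feng and Simon bounded the cost of this choice by a term of order $Jt\log(n)/n$. We determine how far their bound can be improved. For Gaussian noise and polynomially many bounded covariates, the worst-case cost is of exact order $\min\{1,\,J\min(J,t)\log(n)/n\}$ when $J\ge3$ and $t$ lies between an absolute constant and $n^J$. Their bound is therefore sharp until $t$ reaches $J$, after which the cost stops growing with the range. Over a wide range the cost is quadratic in $J$, and about $\sqrt{n/\log n}$ penalty parameters make validation inconsistent on pure noise. The lower bound uses independent, identically distributed data on which penalties of different sizes act as the layers of a deep network. The upper bound holds for every design. It follows from a bound on the expected number of sign vectors of the estimator that needs noise only in the responses.

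## 1. Introduction

Consider a regression problem $y=g^*(x)+\epsilon$ in which the covariates $x\in[-1,1]^p$ are divided into $J$ nonempty groups. We have a training set $T$ and a validation set $V$ with $n$ observations each. We write $\|f\|_T^2$ and $\|f\|_V^2$ for the averages of $f^2$ over these sets. For a fixed $w>0$, the *multiple elastic net* is the linear model $\hat g(\lambda)(x)=x^\top\hat\theta(\lambda)$, where
$$
\hat\theta(\lambda)=\arg\min_{\theta\in\mathbb R^p}\ \frac12\|y-x^\top\theta\|_T^2+\sum_{j=1}^J\lambda_j\Big(\|\theta^{(j)}\|_1+\frac w2\|\theta^{(j)}\|_2^2\Big).\tag{1.1}
$$
Split-sample validation selects a minimizer $\hat\lambda$ of $\|y-\hat g(\lambda)\|_V^2$ over $\Lambda=[n^{-t},1]^J$.

The risk of the selected model and the oracle risk are
$$
\hat R=\|\hat g(\hat\lambda)-g^*\|_V^2,\qquad \tilde R=\min_{\lambda\in\Lambda}\|\hat g(\lambda)-g^*\|_V^2 .
$$
We measure the cost of selection by the smallest remainder for which the oracle inequality
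$$
\mathbb E\hat R\le 2\,\mathbb E\tilde R+\delta(n,J,t)\tag{1.2}
$$
holds for every design and every $g^*$.

Bengio (2000) asked how many hyper-parameters can be optimized before overfitting sets in. Feng and Simon (2020) gave an answer for procedures that are Lipschitz in their hyper-parameters. The estimator (1.1) is their Example 3. Their remainder for it is of order $Jt\log(n)/n$ when $p$ and the true coefficients are polynomially bounded. They concluded that a hyper-parameter costs about as much as a model parameter, and they set aside ranges for which $t$ grows with $n$. The factor $t$ enters their bound through the logarithm of a Lipschitz constant, so one might expect a better proof to remove it.

We show that it can be removed only in part. For $3\le J\le n$, $66\le t\le n^J$ and $p\le n^7$,
$$
\delta(n,J,t)\asymp\min\Big\{1,\ \frac{J\,(J\wedge t)\log n}{n}\Big\}.\tag{1.3}
$$
For $t\le J$, every factor in the bound of Feng and Simon is needed. For $t>J$, the factor $t$ can be replaced by $J$, even if the smallest penalty is exponentially small in $n$. In that regime the costs of the penalty parameters do not add: each one costs as much as $J\log n$ model parameters.

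The explanation is that a penalty parameter has two roles. It is a coordinate over which we search, and it also fixes a scale. A group with a large penalty can drive a group with a much smaller one and receive almost no feedback. Thus $J$ groups can form a network with $J/2$ inputs and $J/2$ layers, and each layer can extract $\log_2 n$ bits from each input. Our upper bound shows that no design does essentially more when the responses are noisy.

Earlier oracle inequalities for validation cover finite sets of candidates (Györfi et al., 2002) and classes of bounded entropy (Lecué and Mitchell, 2012). A related literature tunes one parameter vector across many regression problems. Balcan et al. (2022) described the piecewise rational structure of the elastic net, which we use, and Balcan, Nguyen and Sharma (2023) obtained a pseudo-dimension of order $p$. Le, Nguyen and Nguyen (2026) and Nguyen and Nguyen (2026) treat many hyper-parameters. These bounds grow at least linearly in $p$, whereas ours is logarithmic in $p$.

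Closer to our proofs is work on the lasso path with one parameter. Mairal and Yu (2012) used geometrically separated scales to make this path exponentially long. Sharma (2026) read its signs through validation points to prove that tuning is NP-hard. Li and Singer (2018) and Sharma (2026) showed that the path has polynomial length when the *design* is randomly perturbed. We leave the design arbitrary and find the order of the exponent as a function of $J$.

Our lower bound borrows the sawtooth compositions of Montúfar et al. (2014) and Telgarsky (2016), and the bit extraction of Bartlett, Maiorov and Meir (1998). The last paper also counts sign patterns one layer at a time, as our upper bound does. Fixing variables from an approximate solution is in the spirit of Tardos (1986).

Section 2 states the upper and lower bounds. Section 3 gives the two properties of the estimator on which they rest, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

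## 2. Oracle Inequalities

Throughout, the errors are independent standard normal variables, independent of the covariates. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Let
$$
Q=\max\{n,\,p,\,1/w,\,100\},\qquad \Gamma=J\{(J\wedge t)\log Q+\log t\}.
$$

### 2.1 An upper bound

The first result holds for fixed covariates, and hence also for random ones.

**Theorem 1.** *Let $t\ge1$. For any training and validation covariates in $[-1,1]^p$ and any $g^*$,*
$$
\mathbb E\big(\hat R^{1/2}-\tilde R^{1/2}\big)^2\le C\Big(\frac{\Gamma}{n}\wedge1\Big).\tag{2.1}
$$
*In particular,*
$$
\mathbb E\hat R\le\mathbb E\tilde R+C\Big(\frac\Gamma n+\sqrt{\frac\Gamma n\,\mathbb E\tilde R}\Big).\tag{2.2}
$$

Inequality (2.2) has the same form as Corollary 1 of Feng and Simon (2020), with $\Gamma$ in place of $Jt\log Q$. It does not involve the size of the true coefficients. For example, take $J$ and $w$ fixed, $p$ polynomial in $n$, and $t=n$. The earlier remainder does not tend to zero, while $\Gamma/n=O(\log(n)/n)$.

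### 2.2 A matching lower bound

In the lower bound, the training and validation sets come from the same distribution and the linear model is correct. The norm $\|\cdot\|_{L_2}$ refers to the distribution of the covariates.

**Theorem 2.** *Let $w>0$, $n\ge n_0(w)$, $3\le J\le n$ and $t\ge66$. There are a distribution on $[-1,1]^p$ with $p\le n^7$ and a division into $J$ groups with the following property. If the covariates are drawn independently from this distribution and $g^*=0$, then with probability at least $0.9$ we have $\hat g(1,\dots,1)=g^*$, while every minimizer $\hat\lambda$ of the validation loss satisfies*
$$
\|\hat g(\hat\lambda)-g^*\|_V^2\ \wedge\ \|\hat g(\hat\lambda)-g^*\|_{L_2}^2\ \ge\ c\min\Big\{1,\ \frac{J(J\wedge t)\log n}{n}\Big\}.
$$
*Moreover, $\mathbb E\tilde R\le 1/n^2$.*

Together, the two theorems identify the remainder in (1.2).

**Corollary 1.** *Let $\delta(n,J,t)$ be the supremum of $\mathbb E(\hat R-2\tilde R)$ over all covariate distributions on $[-1,1]^p$ with $p\le n^7$, all divisions into $J$ groups, and all $g^*$. Then (1.3) holds, with absolute constants, for $n\ge n_0(w)$, $3\le J\le n$ and $66\le t\le n^J$.*

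For fixed $t\ge66$, the remainder tends to zero exactly when $J=o(n/\log n)$. For $t=n$, it tends to zero exactly when $J=o(\sqrt{n/\log n})$.

## 3. Multiple elastic net penalties

### 3.1 The number of sign vectors

Where $\operatorname{sign}\hat\theta(\lambda)\in\{-1,0,1\}^p$ is constant, $\hat\theta(\lambda)$ is a rational function of $\lambda$. Searching within one such piece costs $O(J\log(Q)/n)$. The main task is therefore to count the pieces, of which there could be as many as $3^p$.

**Lemma 1.** *In the setting of Theorem 1, the number $N$ of distinct vectors $\operatorname{sign}\hat\theta(\lambda)$, $\lambda\in\Lambda$, satisfies*
$$
\mathbb EN\le t^J\,Q^{CJ(J\wedge t)} .
$$

No rank or conditioning assumption is made on the design. The proof takes the groups in decreasing order of their penalties. At each scale, the solution is confined to a convex set of near-optimal dual points. Because of the noise, this set is unlikely to meet the intersection of many of the hyperplanes on which coefficients enter or leave the model. The coefficients at that scale can then be labeled in only a few ways.

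### 3.2 A design on which the penalties act as layers

Write $\operatorname{soft}_k(u)=\operatorname{sign}(u)(|u|-k)_+$.

**Example 1** (A layered design). Let $b=\lfloor\log_2n\rfloor$. Choose a width $W\ge1$ and a depth $L\ge1$ with
$$
W+L+1\le J,\qquad 66L\le t,\qquad m:=WLb\le n/8,\tag{3.1}
$$
and put $\varrho=\frac12\sqrt{m/n}$ and $K=2^{b+1}+2$.

*Observations.* Each observation has a *type* and an independent *tag*. The tag is uniform on $\{1,\dots,n^3\}$. The types form $W$ chains. Chain $a$ has a *source* $(a,0)$, *relays* $(a,l)$, and *outputs* $(a,l,\nu)$, for $1\le l\le L$ and $1\le\nu\le b$. The $m$ outputs share probability $1/2$ equally. The sources and relays share the other half equally.

*Three functions.* Let
$$
F(u)=\sum_{k=1}^Kk^{-2}\operatorname{soft}_k(u),\qquad \bar F=F(K)\le4n .
$$
List the elements of $\{-1,1\}^b$ as $\varsigma(d)$, $d=1,\dots,2^b$. Let $S$ and $O_1,\dots,O_b$ be the odd continuous functions that are linear between consecutive integers, vanish on $[0,1]\cup[K,\infty)$, and satisfy
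$$
S(2d)=0,\qquad S(2d+1)=\bar F,\qquad O_\nu(2d)=O_\nu(2d+1)=\varrho\,\varsigma_\nu(d).
$$
Expand them as $S=\sum_{k\le K}\gamma_k\operatorname{soft}_k$ and $O_\nu=\sum_{k\le K}\gamma_{k\nu}\operatorname{soft}_k$. The coefficients are changes of slope, so $|\gamma_k|\le8n$ and $|\gamma_{k\nu}|\le1$.

*Covariates.* The table lists all nonzero values.

| Covariate | Group | Values |
|---|---|---|
| input $a$, for $a\le W$ | its own | $n^{-11}$ on type $(a,0)$; $-n^{-3}$ on type $(a,1)$ |
| unit $(a,l,k)$, for $k\le K$, in $n^5$ copies | layer $l$ | $n^{-3}/k$ on $(a,l)$; $-n^{-3}k\gamma_k$ on $(a,l+1)$ if $l<L$; $n^{-5}wk\gamma_{k\nu}$ on $(a,l,\nu)$ |
| one indicator for each tag | layer $L+1$ | $1$ on outputs with that tag |

Each remaining group gets one covariate that is identically zero. For $J\le n$ and large $n$, we have $p\le n^7$, and the inputs and units are bounded by $1/2$.

The tag indicators absorb the responses of the outputs in the training set. Those observations then have almost no effect on the rest of the fit, and the indicators have no effect at a new tag.

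Let $\bar y_\tau$ be the mean training response of type $\tau$, taken as zero if the type is absent. Let $\mathcal E$ be the event that every source and relay occurs in $T$, the tags in $T$ are distinct, $\|y\|_T\le2$, and $|\bar y_{(a,0)}|\ge n^{-3}$ for all $a$. For $s\in\{-1,1\}^m$, let $f_s$ be the function equal to $\varrho s_\tau$ on each output $\tau$, to $\bar y_\tau$ on each relay $\tau$, and to zero on the sources.

**Lemma 2.** *In Example 1, suppose that $n\ge n_0(w)$ and that $\mathcal E$ holds. For every $s\in\{-1,1\}^m$ there is a $\lambda\in\Lambda$ such that $|\hat g(\lambda)-f_s|\le n^{-4}$ at all points whose tag does not occur in $T$.*

So $J$ penalty parameters can set $m$ predictions independently of one another, and $m$ can be of order $n\wedge J(J\wedge t)\log n$. The proof also gives $N\ge2^{WL(b-1)}$ on $\mathcal E$. Hence the exponent $J(J\wedge t)$ in Lemma 1 has the right order.

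## 4. Discussion

For multiple elastic nets, the worst-case cost of validation depends on how many well-separated scales the penalties can occupy. That number is of order $J\wedge t$. With a fixed polynomial range, the cost is linear in $J$, as Feng and Simon found. With a fixed number of penalties, the lower end of the range hardly matters. When both are allowed to grow, the cost becomes quadratic in $J$.

The lower bound is a worst-case statement. Its design is discrete and badly scaled, and we have not optimized the constants $7$ and $66$. It also concerns the global minimizer of the validation loss, which a local search may not find. It shows that a bound linear in $J$ and free of $t$ requires assumptions on the design or on the search.

We have not determined whether the term $\log t$ in $\Gamma$, which matters only for $t>n^J$, can be dropped. Nor have we shown that the geometric mean in (2.2) is needed for this estimator. The corresponding rate for cross-validation with several folds is also open.

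## A. Supplementary Materials

Symbols introduced within a proof are local to it. We use the following form of the theorem of Warren (1968); see Goldberg and Jerrum (1995, Corollary 2.1). If $m\ge k$, then $m$ real polynomials of degree at most $D\ge1$ in $k$ variables realize at most $(8eDm/k)^k$ sign vectors in $\{-1,0,1\}^m$. Padding the list with zero polynomials gives, for all $m\ge1$, the bound
$$
(8eDm)^k.\tag{A.1}
$$

Comparing with a grid of thresholds gives a consequence that we call *rounding*. Suppose the $m$ coordinates of a map on a subset of $\mathbb R^k$ are ratios of polynomials of degree at most $D$, with positive denominators. Let $0<\delta\le\rho$. Then the domain splits into at most $(CDm\rho/\delta)^k$ classes, on each of which every coordinate, truncated to $[-\rho,\rho]$, varies by at most $\delta$.

All the counts to which we apply these facts are semialgebraic functions of the data, and hence measurable.

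### A.1 Oracle inequalities

#### Proof for Theorem 1

Condition on $T$ and identify functions with their vectors of values on $V$. Let $\tilde f$ attain the oracle risk and let $\hat f=\hat g(\hat\lambda)$. Let $\mathcal U$ be the set of unit vectors in the directions $\hat g(\lambda)-\tilde f\ne0$. Put $\Theta=\sup_{u\in\mathcal U}|\epsilon^\top u|$, or $\Theta=0$ if $\mathcal U$ is empty. By the definition of $\hat\lambda$,
$$
\|\hat f-g^*\|_2^2-\|\tilde f-g^*\|_2^2\le2\epsilon^\top(\hat f-\tilde f)\le2\Theta\big(\|\hat f-g^*\|_2+\|\tilde f-g^*\|_2\big).
$$
Hence $0\le\hat R^{1/2}-\tilde R^{1/2}\le2\Theta/\sqrt n$. Note also that $\Theta\le\|\epsilon\|_2$.

If $\operatorname{sign}\hat\theta(\lambda)=\sigma$ has support $A$, then
$$
\hat\theta_A(\lambda)=(X_A^\top X_A/n+wD_A)^{-1}(X_A^\top y/n-D_A\sigma_A).
$$
Here $(X,y)$ are the training data and $D_A$ is the diagonal matrix of penalty parameters. On this piece, $u=P(\lambda)/\|P(\lambda)\|_2$ for a vector $P$ of polynomials of degree at most $p$. The signs of $P_i$ and of $n^2P_i^2-k\|P\|_2^2$, $0\le k\le n^2$, determine $u_i$ to within $1/n$.

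By (A.1), $\mathcal U$ therefore has an $n^{-1/2}$-net of at most $NQ^{CJ}$ unit vectors. So $\Theta$ is at most the maximum of $|\epsilon^\top u|$ over the net, plus $\|\epsilon\|_2/\sqrt n$. The Gaussian maximal inequality gives
$$
\mathbb E(\Theta^2\mid T)\le C(\log N+J\log Q).
$$
By Jensen's inequality and Lemma 1, $\mathbb E\Theta^2\le C\Gamma$. Since also $\mathbb E\Theta^2\le n$, we obtain (2.1). Expanding the square and applying Cauchy–Schwarz gives (2.2). ∎

#### Proof for Theorem 2

Let $J'=\lfloor(J-1)/2\rfloor$. Among $W\le J'$ and $L\le J'\wedge\lfloor t/66\rfloor$ with $m\le n/8$, choose a pair with $WL$ maximal. Then (3.1) holds. Either $W$ and $L$ are both at their upper limits or $m>n/16$. Thus
$$
m\ge c\min\{n,\ J(J\wedge t)\log n\}.
$$
We use Example 1. Limits below are as $n\to\infty$, uniformly in $J$ and $t$. Note that $m\ge b\to\infty$.

*The event $\mathcal E$.* Each source and relay has probability at least $1/(4WL)\ge2b/n$. So all of them occur in $T$, except with probability at most $ne^{-2b}\to0$. All $2n$ tags are distinct, except with probability $O(1/n)$. The probability that some source occurs with $|\bar y_{(a,0)}|<n^{-3}$ is at most $Wn^{-5/2}$. Finally, $\Pr(\|y\|_T>2)\le e^{-cn}$. Hence, with probability tending to one, $\mathcal E$ holds and no tag in $V$ occurs in $T$.

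*The oracle.* Every covariate has $\|\cdot\|_T$-norm at most $1/2$ when the training tags are distinct. In that case, $\|y\|_T\le2$ implies that zero satisfies the optimality conditions at $\lambda=(1,\dots,1)$. The same is true whenever no tag occurs more than $n/4$ times in $T$. This condition and $\|y\|_T\le2$ hold outside an event of probability $Ce^{-cn}$. Comparison with $\theta=0$ always gives $\|\hat\theta(1,\dots,1)\|_1\le\|y\|_T^2/2$, and so $\tilde R\le\|y\|_T^4$. By Cauchy–Schwarz, $\mathbb E\tilde R\le n^{-2}$ for large $n$.

*A parameter with small validation loss.* For a type $\tau$, let $q_\tau$ be its probability and $n_\tau$ its count in $V$. Let $\xi_\tau$ be the sum of its validation errors divided by $n$. For an output, $\mu=\mathbb En_\tau=n/(2m)\ge4$, and Hölder's inequality gives
$$
\mathbb E\sqrt{n_\tau}\ge\mu^{3/2}(\mu^2+\mu)^{-1/2}\ge\sqrt{0.8\mu}.
$$
So $\sum_{\text{outputs}}|\xi_\tau|$ has mean at least $\sqrt{0.8/\pi}\sqrt{m/n}>0.504\sqrt{m/n}$. By the Efron–Stein inequality its variance is at most $2/n$. It therefore exceeds $\frac12\sqrt{m/n}$ with probability tending to one.

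Let $f^0$ be the part of $f_s$ supported on the relays. It depends only on $T$. If $\beta$ is binomial with parameters $n$ and $q$, then $\mathbb E(\beta^{-1};\beta\ge1)\le2\,\mathbb E(\beta+1)^{-1}\le2/(nq)$. Hence
$$
\mathbb E\|f^0\|_V^2\le\frac{2WL}n=\frac{2m}{bn},\qquad \mathbb E\langle\epsilon,f^0\rangle_V^2\le\frac{2m}{bn^2}.
$$
Taking $s_\tau=\pm1$ with $s_\tau\xi_\tau=|\xi_\tau|$, we get, with probability tending to one,
$$
2\langle\epsilon,f_s\rangle_V-\|f_s\|_V^2\ge2\varrho\sum_{\text{outputs}}|\xi_\tau|-\varrho^2-o(m/n)\ge\frac m{4n}-o(m/n).
$$
By Lemma 2, some $\hat g(\lambda)$ has validation loss at most $\|\epsilon\|_V^2-m/(5n)$ with probability tending to one.

*The selected model.* On this event, every minimizer satisfies $\langle\epsilon,\hat g(\hat\lambda)\rangle_V\ge m/(10n)$. Indicators of tags absent from $T$ have coefficient zero. At such tags, $\hat g(\hat\lambda)$ thus takes a value $g_\tau$ that depends only on the type. For either choice of weights $\pi_\tau=n_\tau/n$ or $\pi_\tau=q_\tau$, omitting zero weights,
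$$
\frac m{10n}\le\sum_\tau g_\tau\xi_\tau\le\Big(\sum_\tau\pi_\tau g_\tau^2\Big)^{1/2}\Big(\sum_\tau\xi_\tau^2/\pi_\tau\Big)^{1/2}.
$$
There are at most $2m$ types, so the last sum has mean at most $2m/n$. With probability at least $0.92$, it is at most $50m/n$ for both choices. Then $\sum_\tau\pi_\tau g_\tau^2\ge m/(5000n)$.

For the first choice this sum is $\|\hat g(\hat\lambda)\|_V^2$. For the second, $\|\hat g(\hat\lambda)\|_{L_2}^2\ge(1-n^{-2})\sum_\tau q_\tau g_\tau^2$. ∎

#### Proof for Corollary 1

In the stated range, $\log Q\le7\log n$ and $\log t\le(J\wedge t)\log n$. The upper bound follows from (2.1) and $\hat R-2\tilde R\le2(\hat R^{1/2}-\tilde R^{1/2})^2$. The lower bound follows from Theorem 2. ∎

### A.2 Counting sign vectors

We need two geometric lemmas. A *flat* is an affine subspace. The first lemma says that the near-minimizers of a randomly shifted quadratic program avoid any given flat.

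**Lemma 3.** *Let $\mathcal K\subset\mathbb R^q$ be nonempty, compact and convex. Let $0\preceq R\preceq I$, $\xi\in\mathbb R^q$ and $\delta>0$. Put*
$$
\phi_h(e)=\tfrac12e^\top Re-\{\xi+(I-R)h\}^\top e,\qquad
\mathcal V_\xi(h)=\{h+e:\ e\in\mathcal K,\ \phi_h(e)\le\min_{\mathcal K}\phi_h+\delta^2\}.
$$
*Let $h$ be uniform on a cube of side at least $\tau$. For every flat $F$ of codimension $d\ge1$ and every $r\ge2\delta$,*
$$
\Pr\{\operatorname{dist}(F,\mathcal V_\xi(h))\le r\}\le(5qr/\tau)^d .
$$

*Proof.* Take $v=h+e\in\mathcal V_\xi(h)$ and $v'=h'+e'\in\mathcal V_\xi(h')$. Put $\Delta=h-h'$ and $x=e-e'$. Compare each of $e$ and $e'$ with their midpoint and add the two inequalities. This gives
$$
\tfrac14x^\top Rx-\tfrac12\Delta^\top(I-R)x\le2\delta^2 .
$$
Therefore
$$
\Delta^\top(v-v')\ge\|\Delta\|^2+\Delta^\top Rx+\tfrac12x^\top Rx-4\delta^2\ge\tfrac12\|\Delta\|^2-4\delta^2 ,
$$
where the last step completes the square and uses $R\preceq I$.

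Suppose $v$ and $v'$ are within $r$ of $F$, and $\Delta$ is orthogonal to $F$. The left side is then at most $2r\|\Delta\|$, which forces $\|\Delta\|\le5r$. So every section of the event orthogonal to $F$ has $d$-dimensional volume at most $(5r)^d$.

Let $\tau'\ge\tau$ be the side of the cube. Its projection onto $F$ is a zonotope. The volume of this zonotope is a sum of $\binom qd$ absolute determinants, each at most $(\tau')^{q-d}$. Fubini's theorem completes the proof. ∎

The second lemma counts the cells of a moving hyperplane arrangement that meet such a set. Write $\mathcal V^{r}$ for the closed $r$-neighborhood of a set $\mathcal V$.

**Lemma 4.** *Let $f_1,\dots,f_m$ be polynomials in $(\omega,v)\in\mathbb R^J\times\mathbb R^q$ of degree at most $D$, each affine in $v$. Let $0<\delta\le\rho$. Let $\mathcal V$ be a random nonempty compact convex set such that $\mathcal V^{q\delta}$ lies in the ball $\{\|v\|\le\rho\}$. Suppose that*
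$$
\Pr\{\operatorname{dist}(F,\mathcal V)\le(q+1)\delta\}\le m^{-d}
$$
*for every flat $F$ of codimension $d\ge1$. Then the expected number of vectors $(1\{f_k(\omega,v)>0\})_{k\le m}$ with $\omega\in\mathbb R^J$ and $v\in\mathcal V$ is at most $(2mqD\rho/\delta)^{CJ}$.*

*Proof.* To remove degeneracies, add a real variable $\gamma$. Write $u=(\omega,\gamma)$ and $\tilde f_k(u,v)=f_k(\omega,v)-\gamma^k$.

Fix $S\subseteq\{1,\dots,m\}$. Consider those $u$ for which the $v$-gradients of the $\tilde f_k$, $k\in S$, are linearly independent and the common zero set $F_S(u)$ of these functions meets the ball. The orthogonal projection onto $F_S(u)$ has the form $\pi_{S,u}(v)=Pv+v^\circ$, with $\|P\|\le1$ and $\|v^\circ\|\le\rho$. The entries of $P$ and $v^\circ$ are rational in $u$, of degree at most $Cq(D+m)$, with a Gram determinant as denominator.

By rounding, these $u$ fall into at most $\Psi=(2mqD\rho/\delta)^{CJ}$ nonrandom classes such that, within a class, any two projections differ by at most $\delta$ on the ball.

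Call a class *hit* if one of its flats meets $\mathcal V^{|S|\delta}$. For each hit class, choose a point $v_0$ in such an intersection. Then
$$
\pi_{S,u}(v_0)\in F_S(u)\cap\mathcal V^{(|S|+1)\delta}\quad\text{for every $u$ in the class}.\tag{A.2}
$$
Applying (A.2) to one fixed member shows that a class is hit with probability at most $m^{-|S|}$.

Now take any $\omega$ and $v\in\mathcal V$. For all small $\gamma>0$, the number $\tilde f_k(u,v)$ is positive if $f_k(\omega,v)>0$ and negative otherwise. Also, for all but finitely many $\gamma$, any of the functions $\tilde f_k(u,\cdot)$ that have a common zero have independent gradients. Indeed, a dependence with coefficients $c_k$ and a common zero force $\sum_kc_k\gamma^k=\sum_kc_kf_k(\omega,0)$. Fix a $\gamma$ with both properties.

Let $\mathcal P$ be the set of $v'$ with $\tilde f_k(u,v')\tilde f_k(u,v)\ge0$ for all $k$, and let $S(v')=\{k:\tilde f_k(u,v')=0\}$. Among the points $v'\in\mathcal P$ with $v'\in\mathcal V^{|S(v')|\delta}$, which include $v$, choose one for which $S=S(v')$ is largest. The class of $u$ for this $S$ is hit.

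By (A.2) and convexity, the segment from $v'$ to $\pi_{S,u}(v_0)$ lies in $F_S(u)\cap\mathcal V^{(|S|+1)\delta}$. No $\tilde f_k$ with $k\notin S$ vanishes on it, since the first such point would contradict maximality. For $k\notin S$, the sign of $\tilde f_k(u,v)$ is therefore that of $\tilde f_k(u,\pi_{S,u}(v_0))$, which is a rational function of $u$.

By (A.1), after increasing $C$, each hit class accounts for at most $2^{|S|}\Psi$ vectors. The expected total is at most
$$
\Psi^2\sum_{d\ge0}\binom md2^dm^{-d}\le e^2\Psi^2 .\qquad∎
$$

#### Proof for Lemma 1

*Step 1: rescaling.* Let $a_j=\sqrt{\lambda_j/w}$, and put
$$
H=\min\{Q^{10J},\ Q^{10}n^{t/2}\},\qquad\kappa=1/(4H^2).
$$
Cover the range of $a$ by at most $(tH^3)^J$ boxes of the form $a_j=\alpha_j\omega_j$, $\omega\in[1,1+\kappa]^J$, with each corner $\alpha$ in that range. Since $\log H\le11(J\wedge t)\log Q$, it suffices to bound the expected number of sign vectors in one box by $H^{CJ}$. Fix a box. A coordinate $k$ inherits $a_k$, $\alpha_k$ and $\omega_k$ from its group.

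Let $X_k$ be the $k$th column of the training design. Let $Z$ have columns $X_k/(\sqrt n\,w\alpha_k)$, and put $Y=y/\sqrt n$, $\Omega=\operatorname{diag}(\omega_k)$ and $\beta_k=wa_k\hat\theta_k$. Then $\beta$ minimizes
$$
\tfrac12\|Y-Z\Omega^{-1}\beta\|^2+\tfrac12\|\beta\|^2+\sum_ka_k|\beta_k|.
$$
The optimality conditions are
$$
z:=\Omega^{-1}Z^\top(Y-Z\Omega^{-1}\beta)=\beta+\Omega s,\qquad s_k\in\alpha_k\,\partial|\beta_k| .\tag{A.3}
$$
In particular, $\beta_k=\operatorname{soft}_{a_k}(z_k)$.

*Step 2: clusters and labels.* Sort the $\alpha_j$ in decreasing order, and cut the list wherever the ratio of two neighbors exceeds $Q^{10}$. This divides the coordinates into clusters $1,\dots,L$. Let $\bar\alpha_i$ and $\underline\alpha_i$ be the largest and smallest values in cluster $i$. Set
$$
\rho_i=Q^2\bar\alpha_i,\qquad\tau_i=Q^{-4}\underline\alpha_i,\qquad\delta_i=Q^{-8}\underline\alpha_i,\qquad\eta_i=Q\bar\alpha_{i+1},
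$$
with $\eta_L=\tau_{L+1}=0$. Then
$$
p\tau_{i+1}\le\eta_i\le\delta_i/Q,\qquad\prod_{i=1}^L\rho_i/\delta_i\le H.\tag{A.4}
$$
To check the product, note first that $\rho_i/\delta_i\le Q^{10J_i}$ if cluster $i$ contains $J_i$ groups. Note also that $\rho_i/\delta_i\le\bar\alpha_i/\bar\alpha_{i+1}$ for $i<L$, which telescopes.

A *label of level* $i\in\{0,\dots,L\}$ is a vector $\sigma\in\{-1,0,1\}^p$ that vanishes outside the first $i$ clusters. It is *valid* at $(Y,\omega)$ if, for every $k$ in these clusters,
$$
\sigma_k=0\ \Rightarrow\ |z_k|\le a_k,\qquad\quad\sigma_k\ne0\ \Rightarrow\ \sigma_kz_k>a_k-2\eta_i .
$$
For such $k$, validity implies
$$
\sigma_k=0\ \Rightarrow\ \beta_k=0,\qquad\quad\sigma_k\ne0\ \Rightarrow\ \sigma_ks_k\ge\alpha_k-2\eta_i .\tag{A.5}
$$
Let $N_i(\sigma,Y)$ be the number of vectors $\operatorname{sign}\beta$ over those $\omega$ at which $\sigma$ is valid. Then $N_0(0,Y)$ is the count we want. A valid label of level $L$ equals $\operatorname{sign}\beta$, so $N_L\le1$.

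For a label $\sigma$ of level $i$, let $h^\sigma\in\mathbb R^p$ have independent coordinates. They are uniform on $[0,\tau_{i+1}]$ on the support of $\sigma$, uniform on $[0,\tau_{i'}]$ on each cluster $i'>i$, and zero elsewhere. Define
$$
\bar N_i=\sup_{\sigma,\ Y'\in\mathbb R^n}\mathbb E\,N_i(\sigma,Y'+Zh^\sigma).
$$
Steps 4–6 prove that
$$
\bar N_{i-1}\le(\rho_i/\delta_i)^{CJ}\,\bar N_i .\tag{A.6}
$$
By (A.4), this gives $\bar N_0\le H^{CJ}$.

*Step 3: from small shifts to Gaussian noise.* In each factor of the Gaussian density of $y$, replace $x^2/2$ by $n|x|-n^2/2$ for $|x|>n$, where $x$ is the error. The resulting function $\psi$ dominates the density and has integral at most $(1+1/n)^n\le e$. Its logarithm is $n$-Lipschitz in the $\ell_1$ norm.

For the label of level $0$, the shift $\Delta=\sqrt n\,Zh^0$ satisfies $\|\Delta\|_1\le npQ^{-4}/w\le1/n$. Writing $N(y)=N_0(0,y/\sqrt n)$, we get
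$$
\mathbb EN(y)\le\mathbb E_\Delta\int N(y+\Delta)\psi(y+\Delta)\,dy\le e\int\psi(y)\,\mathbb E_\Delta N(y+\Delta)\,dy\le e^2\bar N_0 .
$$
So the lemma follows from (A.6).

*Step 4: a short list of labels.* Fix $i$, a label $\sigma$ of level $i-1$, and $Y'$. Write $\rho=\rho_i$ and $\delta=\delta_i$. Let $A$ be the support of $\sigma$ together with cluster $i$, let $q=|A|$, and let $B$ be the union of the later clusters. Write $h^\sigma=(h,h_B)$, so that $h$ is uniform on $[0,\tau_i]^A$.

Restrict $Z$ and $\Omega$ to the coordinates in $A\cup B$, and put
$$
R=\Omega(\Omega^2+Z^\top Z)^{-1}\Omega,\qquad M=I-R,\qquad\zeta=R\,\Omega^{-1}Z^\top Y'.
$$
We have $0\preceq R\preceq I$. All entries are rational in $\omega$, of degree at most $2p$, with a common positive denominator. Let $R^0$ and $M^0$ be the values at $\omega=(1,\dots,1)$. Both $R$ and $R^0$ are within $3\kappa$ of $(\Omega^2+Z^\top Z)^{-1}$ in operator norm. Hence
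$$
\|R-R^0\|,\quad\|R\Omega-R^0\|,\quad\|M\Omega-M^0\|\ \le\ 7\kappa .\tag{A.7}
$$
With $s^\circ=(\sigma_k\alpha_k)_{k\in A}$, define
$$
\ell(\omega,v)=\zeta_A+M_{AA}\Omega_A(s^\circ+v),\qquad\xi(\omega)=\zeta_A-R_{AA}\Omega_As^\circ,
$$
$$
\mathcal K=\{e\in\mathbb R^A:\ |s^\circ_k+e_k|\le\alpha_k\ \text{ and }\ |e_k|\le2Q\bar\alpha_i\ \text{ for all }k\}.
$$
Every $e\in\mathcal K$ has $\|e\|\le\rho/5$.

By rounding, there is a set $\Xi$ of at most $(\rho/\delta)^{CJ}$ points with the following property. For every $\omega$ in the box, the coordinatewise truncation of $\xi(\omega)$ to $[-\rho,\rho]$ is within Euclidean distance $\delta^2/(2\rho)$ of $\Xi$. Here and below, powers of $p$ are absorbed using $\rho/\delta\ge Q^{10}$. The set $\Xi$ does not depend on $h^\sigma$.

To each pair $(\omega,v)$ attach a label $\sigma'$ of level $i$. For $k\in A$, set $\sigma'_k=\pm1$ if $\pm\ell_k(\omega,v)>a_k-\eta_i$. Set all other entries to zero. This is well defined because $\eta_i<a_k$.

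Let $\mathcal V_\xi$ be as in Lemma 3, with the set $\mathcal K$ and the matrix $R^0_{AA}$. For $h'\in\mathbb R^A$, let $\mathcal L(h')$ be the set of labels attached to pairs with $\omega$ in the box and $v\in\mathcal V_\xi(h')^{\delta}$ for some $\xi\in\Xi$.

Let $h'$ be uniform on the cube $\mathcal Q=[-\tau_{i+1},\tau_i+\tau_{i+1}]^A$. After clearing denominators, the label is determined by the signs of $2q$ polynomials of degree at most $Cp$ that are affine in $v$. We have $5q(q+2)\delta/\tau_i\le1/(2q)$. So Lemma 3, with $r=(q+2)\delta$, verifies the hypothesis of Lemma 4 for each $\xi\in\Xi$. Therefore
$$
\mathbb E|\mathcal L(h')|\le(\rho/\delta)^{CJ}.\tag{A.8}
$$

*Step 5: the list contains a valid label.* For a label $\sigma'$ supported in $A$, let $\mathcal G(\sigma')$ be the set of $g\in\mathbb R^A$ with $g_k\in\sigma_k'\cdot[0,\tau_{i+1}]$ for all $k$. We claim the following.

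> If $\sigma$ is valid at $(Y,\omega)$, where $Y=Y'+Zh^\sigma$, then some label $\sigma'$ of level $i$ is valid at $(Y,\omega)$ and belongs to $\mathcal L(h+g)$ for every $g\in\mathcal G(\sigma')$.

The freedom to shift by $g$ will supply the noise for the next level.

By (A.5), $\beta$ is supported in $A\cup B$, and $e:=s_A-s^\circ$ lies in $\mathcal K$. Solving (A.3) on $A\cup B$ gives $z=\zeta+M\Omega(s+h^\sigma)$. Put $u=\Omega_B(s_B+h_B)$, so that $\|u\|\le4\sqrt p\,\bar\alpha_{i+1}\le\eta_i$. Since $M_{AB}=-R_{AB}$,
$$
z_A=\ell(\omega,h+e)-R_{AB}u,\tag{A.9}
$$
$$
\beta_A=\xi(\omega)+M_{AA}\Omega_Ah-R_{AA}\Omega_Ae-R_{AB}u .\tag{A.10}
$$
Let $\sigma'$ be the label attached to $(\omega,h+e)$. The last term of (A.9) has norm at most $\eta_i$, so $\sigma'$ satisfies the validity conditions on $A$. On the other coordinates of the first $i$ clusters, it inherits them from $\sigma$.

Take any $e'\in\mathcal K$ and put $x=e'-e$, so that $\|x\|\le\rho/2$. If $\beta_k\ne0$, then $s_k=\alpha_k\operatorname{sign}\beta_k$. Hence $\beta_kx_k\le0$ for every $k\in A$.

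We have $\|h\|+\|e\|+\|u\|\le\rho/4$, so the last three terms of (A.10) have total norm less than $\rho$. Truncating $\xi(\omega)$ to $[-\rho,\rho]$ therefore changes no sign in (A.10). Now replace the truncated vector by a nearest $\xi\in\Xi$, and replace the matrices by their values at $\omega=(1,\dots,1)$. By (A.7), the total change is at most $\delta^2/(2\rho)+2\kappa\rho\le\delta^2/\rho$. Thus
$$
\big(\xi+M^0_{AA}h-R^0_{AA}e-R^0_{AB}u\big)^\top x\le\delta^2/2 .\tag{A.11}
$$

Let $g\in\mathcal G(\sigma')$. By (A.4), $\|g\|\le\|g\|_1\le\eta_i$. By (A.5) for $\sigma'$, we have $\sigma_k'x_k\le2\eta_i$ for all $k$, and so $g^\top x\le2\eta_i^2$. This is where the signs of $g$ are used. Applying $0\preceq R^0\preceq I$ to the vectors $(x,0)$ and $(-g,u)$ gives
$$
(R^0_{AB}u-R^0_{AA}g)^\top x-\tfrac12x^\top R^0_{AA}x\le\tfrac12(\|g\|^2+\|u\|^2)\le\eta_i^2 .
$$
Adding these two bounds to (A.11), we get
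$$
\phi_{h+g}(e)-\phi_{h+g}(e')=\big\{\xi+M^0_{AA}(h+g)-R^0_{AA}e\big\}^\top x-\tfrac12x^\top R^0_{AA}x\le\delta^2/2+3\eta_i^2\le\delta^2 .
$$
So $h+g+e\in\mathcal V_\xi(h+g)$, and $h+e$ is within $\delta$ of this set. This proves the claim.

*Step 6: averaging.* For each $\sigma'$, let $g$ be uniform on $\mathcal G(\sigma')$. The claim gives
$$
N_{i-1}(\sigma,Y)\le\sum_{\sigma'}\mathbb E_g\big[1\{\sigma'\in\mathcal L(h+g)\}\big]\,N_i(\sigma',Y).
$$
Average over $h$ and $h_B$, and substitute $h'=h+g\in\mathcal Q$ in each term. This yields
$$
\mathbb EN_{i-1}(\sigma,Y)\le\tau_i^{-q}\int_{\mathcal Q}\ \sum_{\sigma'\in\mathcal L(h')}\mathbb E_{g,h_B}\,N_i\big(\sigma',\,Y'+Z_Ah'-Z_Ag+Z_Bh_B\big)\,dh' .
$$
The vector $(-g,h_B)$ has the law of a fixed translate of $h^{\sigma'}$. Each inner expectation is therefore at most $\bar N_i$. Also $\tau_i^{-q}\operatorname{vol}(\mathcal Q)=(1+2\tau_{i+1}/\tau_i)^q\le2$. Now (A.8) gives (A.6). ∎

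### A.3 Example 1: detailed derivations

#### Proof for Lemma 2

Fix the penalty parameter of layer $l$ at $\mu_l=n^{-22(l+1)}$, for $l=1,\dots,L+1$. These values are allowed because $22(L+2)\le66L\le t$. Let the parameter $\lambda_a$ of input $a$ vary over $[n^{-22},1]$.

The training tags are distinct, so the criterion (1.1) separates over the chains. The fit on chain $a$ depends only on $\lambda_a$. By strong convexity, it does so continuously. It suffices to treat one chain.

With $r_i=\{y_i-\hat g(x_i)\}/n$, the coefficient of a covariate $k$ in group $j$ is
$$
\hat\theta_k=w^{-1}\operatorname{soft}_1\Big(\lambda_j^{-1}\sum_{i\in T}x_{ik}r_i\Big).\tag{A.12}
$$
Define
$$
u_l=n^{-3}\mu_l^{-1}\sum_{i\text{ of type }(a,l)}r_i\qquad(1\le l\le L).
$$
For each training observation $i$ that is an output of chain $a$, let $v_i=r_i/\mu_{L+1}$. Let $U$ be the largest of $1$, the $|u_l|$ and the $|v_i|$. Let $\vartheta$ be the coefficient of input $a$. Put $S_0=w\vartheta/n^5$, and $S_l=S(u_l)$ for $l\ge1$.

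*The layer equations.* For unit $(a,l,k)$, the argument of $\operatorname{soft}_1$ in (A.12) differs from $u_l/k$ by at most $(24n^2+n)n^{-22}U\le n^{-19}U$. Its coefficient is thus within $n^{-19}U/w$ of $\operatorname{soft}_k(u_l)/(kw)$. Summing over the $Kn^5$ units shows that layer $l$ contributes
$$
\frac{n^2}wF(u_l)\ \text{ to }(a,l),\qquad-\frac{n^2}wS(u_l)\ \text{ to }(a,l+1),\qquad O_\nu(u_l)\ \text{ to }(a,l,\nu),\tag{A.13}
$$
each with error at most $n^{-12}U$. The input contributes $-n^2S_0/w$ to $(a,1)$.

Relay $(a,l)$ occurs in $T$. By the definition of $u_l$, its fitted value is therefore within $n^4\mu_lU\le n^{-12}U$ of $\bar y_{(a,l)}$. On $\mathcal E$ we have $|y_i|\le n$ for all $i\in T$. Hence
$$
|F(u_l)-S_{l-1}|\le wn^{-2}(n+3n^{-12}U),\qquad 1\le l\le L.\tag{A.14}
$$

*A bound on $U$.* Suppose $|S_0|\le\bar F$. Since $|u|\le1+|F(u)|$ and $|S|\le\bar F$, inequality (A.14) gives $|u_l|\le2+4n+n^{-12}U$.

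For an output observation $i$ of type $(a,l,\nu)$, the sum $nr_i+\operatorname{soft}_1(v_i)/w$ is within $n^{-12}U$ of $y_i-O_\nu(u_l)$. Its two terms cannot have opposite signs, so $|v_i|\le1+w(n+1+n^{-12}U)$.

For large $n$, these bounds force $U\le n^2$. We have shown that
$$
|S_0|\le\bar F\quad\Longrightarrow\quad U\le n^2\ \text{ and }\ |F(u_l)-S_{l-1}|\le\tfrac12\ \text{ for all }l.\tag{A.15}
$$
In this case $w|\vartheta|\le4n^6$, so the fitted value $n^{-11}\vartheta$ at the source is at most $n^{-4}$ in absolute value.

*The range of the input.* Let $\Sigma$ denote the sum $\sum_ix_{ik}r_i$ for input $a$. Comparison with $\theta=0$ gives $\|y-\hat g\|_T\le\|y\|_T\le2$, and so $|\Sigma|\le1$. Hence $S_0=0$ at $\lambda_a=1$.

At $\lambda_a=n^{-22}$, suppose that $|S_0|\le\bar F$. Then (A.12) gives $|\Sigma|\le n^{-22}(1+4n^6)\le5n^{-16}$. On the other hand, the source occurs in $T$ and $|\bar y_{(a,0)}|\ge n^{-3}$, so
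$$
|\Sigma|\ge n^{-11}\cdot n^{-1}(n^{-3}-n^{-4})-\mu_1U\ge n^{-15}/3 .
$$
This is a contradiction. By continuity, there is a compact interval of values of $\lambda_a$ on which $|S_0|\le\bar F$, with $S_0=0$ at one end and $|S_0|=\bar F$ at the other. Assume the second value is $+\bar F$. The other case is the same with all signs reversed, because $F$, $S$ and $O_\nu$ are odd.

*Nested intervals.* Let $d_1,\dots,d_L\in\{1,\dots,2^b\}$ be arbitrary. Suppose we have a subinterval at whose ends $S_{l-1}$ equals $0$ and $\bar F$. The function $F$ is nondecreasing, has slope at least one on $[1,\infty)$, and satisfies $F(2)=1$. By (A.15), $u_l<2$ at one end and $u_l>K-1$ at the other.

Since $u_l$ is continuous, some smaller interval is mapped by $u_l$ onto $[2d_l,2d_l+1]$, with ends going to ends. At these ends, $S_l$ equals $0$ and $\bar F$. By induction, there is a $\lambda_a$ with $u_l\in[2d_l,2d_l+1]$ for all $l$.

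For this $\lambda_a$ we have $O_\nu(u_l)=\varrho\,\varsigma_\nu(d_l)$. The choice of $d_1,\dots,d_L$ therefore produces any prescribed signs on the outputs of the chain. Indicators of tags absent from $T$ have coefficient zero. At such tags, (A.13) and $U\le n^2$ show that the fit is within $n^{-10}$ of $f_s$ on the outputs. We have already seen that it is within $n^{-10}$ of $f_s$ on the relays and within $n^{-4}$ on the source. This proves the lemma.

Finally, unit $(a,l,k)$ is active for $k\le2d_l-1$ and inactive for $k\ge2d_l+2$. Odd values of the $d_l$ thus give $2^{WL(b-1)}$ distinct supports over all the chains, as stated in Section 3.2. ∎
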